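# Min–Max Interpolation over a Product Space and the Memory Needed for $k$-Continuous Functions

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

Let $\Omega=\Omega_1\times\cdots\times\Omega_m$ be a product of finite sets. A *cylinder* is a set $C\subseteq\Omega$ obtained by prescribing the coordinates with indices in some set $B(C)$. It is a *$k$-cylinder* if $\operatorname{card}B(C)\leqslant k$. Let $\mathbf C$ be a nonempty collection of cylinders, $X$ its union, and $f$ a real function on $X$ which varies little on each member of $\mathbf C$. We shall describe a way of storing $f$ which can be much shorter than any subcovering of $\mathbf C$.

With the convention $\max\varnothing=-\infty$, we put
$$g(z)=\max\{\min f(C):\ z\in C\in\mathbf C\}\qquad(z\in\Omega).\tag{1}$$
Let $[x,w]$ be the set of all $z$ such that $z_i\in\{x_i,w_i\}$ for every $i$. We call $z$ a *record* of $w$ if $g(z)>-\infty$ and $g(y)<g(z)$ for every other point $y$ of $[z,w]$. Let $K(z,w)$ be the cylinder of all points which agree with $z$ wherever $z$ differs from $w$.

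ALGORITHM. *Choose a set $N\subseteq\Omega$ of random points. For each $w\in N$ and each record $z$ of $w$, store the pair $\langle K(z,w),g(z)\rangle$. Estimate $f(x)$ by*
$$\Phi_N(x)=\min_{w\in N}\ \max\{g(z):\ z\text{ is a record of }w,\ x\in K(z,w)\}.\tag{2}$$

A minimum of maxima of this kind will be called a *min–max formula*, and the stored pairs will be called its *terms*.

The principal case is $\Omega=\{0,1\}^m$, with $f$ constant on each member of a collection $\mathbf C$ of $k$-cylinders. Ehrenfeucht and Mycielski [7] call such functions *regular $k$-continuous*. When $X=\Omega$ they are the functions of certificate complexity at most $k$. In [7] they are proposed as a model of what a neuron learns, and it is proved that a two-valued one can depend on roughly $4^k$ variables and no more. Remark 10 of [7] asks how their computation is best organized, and considers two methods. A table of about $k4^k\log m$ values determines $f$, but each evaluation then requires a search through $\binom mk$ cylinders. A list of cylinders covering $X$ is easy to consult, but it may need $k^k$ entries (see Proposition 15).

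We prove that a representation can be both short and easy to consult. *Whatever $m$ is, a regular $k$-continuous function coincides on its domain with a min–max formula of at most*
$$2(k\ln 2k+2)\,4^k$$
*terms, each involving at most $k$ variables* (Theorem 7). For Boolean functions we get formulas of depth three. Up to a factor polynomial in $k$, this bound is the best possible even for circuits of unrestricted depth (Theorem 16). The best earlier upper bound known to us, for circuits of any depth, is the $k^{k+O(1)}$ given by the list.

In particular, Boolean functions of certificate complexity $O(\log m)$ have depth-three formulas of polynomial size, and the formulas can be taken monotone if the function is. A second consequence concerns two collections of $k$-element sets in which every member of the first meets every member of the second. Two persons, holding one set from each collection, can find a common element by exchanging $2k+O(\log k)$ bits deterministically. The coefficient 2 is exact.

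Section 2 treats the algorithm for an arbitrary product measure. Sections 3 and 4 contain the applications just described, and Section 5 the lower bounds. Earlier work is discussed in Remarks 1, 2, 3 and 6. Our results concern the size and the evaluation of the memory. They do not shorten the search needed to build it from random examples (Remark 4).

## 2. GENERAL THEOREMS

In the first three lemmas $g$ is any function from $\Omega$ to $\mathbb R\cup\{-\infty\}$. Records and $\Phi_N$ are defined from $g$ as above.

LEMMA 1. *For all $x,w\in\Omega$,*
$$\max\{g(z):\ z\text{ is a record of }w,\ x\in K(z,w)\}=\max g([x,w]).$$

*Proof.* The conditions $x\in K(z,w)$ and $z\in[x,w]$ are equivalent, so the left side does not exceed the right. Suppose that the right side is finite. Among the points of $[x,w]$ at which it is attained, take a point $z$ which differs from $w$ in the fewest coordinates. Every other point of $[z,w]$ belongs to $[x,w]$ and differs from $w$ in fewer coordinates. Hence $z$ is a record of $w$. Q.E.D.

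It follows that
$$g(x)\leqslant\Phi_N(x)\leqslant\max g(C)\quad\text{for every cylinder $C$ which contains $x$ and meets $N$,}\tag{3}$$
because $x,w\in C$ implies $[x,w]\subseteq C$.

A particular point $w$ may have very many records. The basic fact is that a random point has few. Let $\mu=\mu_1\times\cdots\times\mu_m$ be a product probability measure on $\Omega$. Let $D(z)$ be the set of all $i$ such that some change of the $i$th coordinate of $z$ alone decreases $g$. Suppose that $0<\alpha\leqslant1$ and
$$\prod_{i\in D(z)}\mu_i(z_i)\geqslant\alpha\qquad\text{whenever }g(z)>-\infty.\tag{4}$$

LEMMA 2. *If $z$ is a record of $w$, then $z$ and $w$ agree outside $D(z)$. If $w$ has distribution $\mu$, then the expected number of its records is at most $1/\alpha$.*

*Proof.* Let $z$ be a record of $w$ and $z_i\neq w_i$. Replacing $z_i$ by $w_i$ gives another point of $[z,w]$, at which $g$ is smaller. Thus $i\in D(z)$.

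Now fix $z$ with $g(z)>-\infty$. By what we have just shown, the probability that $z$ is a record of $w$ is at most
$$\prod_{i\notin D(z)}\mu_i(z_i)\leqslant\mu(z)/\alpha .$$
Summing over $z$ gives the result. Q.E.D.

LEMMA 3. *Assume* (4). *Let $\mathbf E$ be a nonempty collection of at most $d$ subsets of $\Omega$, each of measure at least $\beta>0$. Then there is a set $N$ which meets every member of $\mathbf E$ and for which $\Phi_N$ has at most*
$$2(\ln d+2)/(\alpha\beta)$$
*terms.*

*Proof.* Let $N$ consist of $n=\lceil\beta^{-1}\ln 2d\rceil\leqslant(\ln d+2)/\beta$ independent points with distribution $\mu$. It misses some member of $\mathbf E$ with probability at most $de^{-\beta n}\leqslant\frac12$. By Lemma 2 and Markov's inequality, the number of terms exceeds $2n/\alpha$ with probability less than $\frac12$. So for some $N$ neither event occurs. Q.E.D.

We return to $f$ and $\mathbf C$, with $g$ given by (1), and assume that
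$$\mu(C)\geqslant\alpha\quad\text{and}\quad\max f(C)-\min f(C)\leqslant\epsilon\qquad\text{for all }C\in\mathbf C.\tag{5}$$

THEOREM 4. *Assume* (5). *Then* (4) *holds, and the cylinder of every term of $\Phi_N$ includes a member of $\mathbf C$. Moreover,*
$$|\Phi_N(x)-f(x)|\leqslant\epsilon\tag{6}$$
*on every $C\in\mathbf C$ which meets $N$.*

*Consequently, if $N$ consists of $n$ independent points with distribution $\mu$, then the expected number of terms is at most $n/\alpha$, and each $x\in X$ satisfies* (6) *with probability at least $1-(1-\alpha)^n$.*

*Proof.* For $z\in X$ let $C_z$ be a cylinder at which the maximum in (1) is attained. Then $g\geqslant g(z)$ on $C_z$, so $D(z)\subseteq B(C_z)$. The product in (4) is therefore at least $\mu(C_z)\geqslant\alpha$. If $z$ is a record of $w$, Lemma 2 gives $K(z,w)\supseteq C_z$.

By (1) and (5) we have $f-\epsilon\leqslant g\leqslant f$ on $X$. If $x\in C\in\mathbf C$ and $C$ meets $N$, then (3) yields
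$$f(x)-\epsilon\leqslant\Phi_N(x)\leqslant\max f(C)\leqslant f(x)+\epsilon .$$
The last sentence of the theorem follows from this and Lemma 2. Q.E.D.

COROLLARY 5. *Assume* (5).

(i) *Some min–max formula with at most $2(\ln\operatorname{card}\mathbf C+2)\alpha^{-2}$ terms is within $\epsilon$ of $f$ everywhere on $X$.*

(ii) *Let $\nu$ be any probability measure on $X$, and let $0<p<1$. Some min–max formula with at most $2(\ln(1/p)+2)\alpha^{-2}$ terms is within $\epsilon$ of $f$ outside a set of $\nu$-measure at most $p$.*

*Proof.* For (i), apply Lemma 3 with $\mathbf E=\mathbf C$. For (ii), take $n=\lceil\alpha^{-1}\ln(2/p)\rceil$ in Theorem 4. The set on which (6) fails has expected $\nu$-measure at most $p/2$, so its measure exceeds $p$ with probability at most $\frac12$. The number of terms exceeds $2n/\alpha$ with probability less than $\frac12$. Q.E.D.

The bound in (ii) involves neither $m$ nor the size of $\mathbf C$.

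EXAMPLE. Divide $[0,1]$ into $q$ equal intervals. Let $f$ be a function on $[0,1]^m$. Suppose that every point lies in a set, defined by confining at most $k$ coordinates to such intervals, on which $f$ varies by at most $\epsilon$. These coordinates may change from point to point. Replace $f$ by one of its values on each of the $q^m$ cells and apply (ii) with $\alpha=q^{-k}$. We find that $2(\ln(1/p)+2)q^{2k}$ terms give $f$ within $2\epsilon$ outside a set of measure $p$.

*Remark 1.* For Boolean $g$, the function $x\mapsto\max g([x,w])$ is the least $w$-monotone majorant of $g$ in Bshouty's monotone theory [5]. The representation of a function as a conjunction of such majorants, over a set of points $w$ meeting all $k$-cylinders, is also his. He bounds the number of terms of each majorant by the length of a disjunctive normal form of the function, which in our situation may be $k^k$. Lemma 2 replaces this by $2^k$ on the average.

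The count in Lemma 2 is a simple instance of the encoding argument used by Alweiss, Lovett, Wu and Zhang [2] and by Park and Pham [14]. For increasing functions, records are closely related to the minimum fragments of [14].

## 3. FORMULAS FOR $k$-CONTINUOUS FUNCTIONS

From now on $\Omega=\{0,1\}^m$, and $k,a,b$ are positive integers. To obtain exact formulas whose size does not depend on $m$, we need a classical estimate (cf. [8]). A *transversal* of a collection of sets is a set which meets all of them.

LEMMA 6. *A collection $\mathbf A$ of sets with at most $a$ elements has at most $a^b$ minimal transversals with at most $b$ elements.*

*Proof.* We grow a tree whose nodes are labelled by sets, starting from $\varnothing$. If a label $S$ is not a transversal and has fewer than $b$ elements, choose $A\in\mathbf A$ disjoint from $S$, and give the node the successors $S\cup\{i\}$, $i\in A$. The tree has at most $a^b$ leaves.

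Given a minimal transversal $B$ with at most $b$ elements, we can walk from the root to a leaf through subsets of $B$. The label of that leaf is a transversal or has $b$ elements. In either case it equals $B$. Q.E.D.

A *literal* is a variable or its negation. For a cylinder $C$, let $P(C)$ be the set of literals true throughout $C$, and $Q(C)$ the set of literals false throughout $C$. As in [7, Theorem 23], we shall use the fact that
$$C\cap C'=\varnothing\quad\text{iff}\quad P(C)\cap Q(C')\neq\varnothing.\tag{7}$$

THEOREM 7. *Every regular $k$-continuous function $f\colon X\to\mathbb R$ coincides on $X$ with a min–max formula which has at most $2(k\ln2k+2)4^k$ terms and involves only $k$-cylinders.*

*Proof.* Let $\mu$ be uniform, and let $\mathbf C$ be a collection of $k$-cylinders with union $X$, on each of which $f$ is constant. Then (5) holds with $\alpha=2^{-k}$ and $\epsilon=0$. We have $g=f$ on $X$ and $g=-\infty$ elsewhere. By Theorem 4, condition (4) holds and $\Phi_N$ involves only $k$-cylinders. Each value of $f$ is taken on a set of measure at least $2^{-k}$, so there are at most $2^k$ values.

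For a value $v$, let $\mathbf A_v$ consist of the sets $P(C)$ for those $C\in\mathbf C$ on which $f>v$. Suppose that $f=v$ on $C\in\mathbf C$. By (7), $Q(C)$ is a transversal of $\mathbf A_v$. Choose a minimal transversal included in $Q(C)$, and let $C^*$ be the cylinder on which all its literals are false. Then $C\subseteq C^*$, and by (7) we have $g\leqslant v$ on $C^*$.

By Lemma 6 there are at most $2^kk^k$ different cylinders $C^*$. Lemma 3, with $\beta=2^{-k}$, gives a set $N$ meeting all of them for which $\Phi_N$ has at most the stated number of terms. For $x\in C$, inequality (3) applied to $C^*$ gives $\Phi_N(x)=v$. Q.E.D.

By another choice of $\mu$ we can treat cylinders of two different sizes and also preserve monotonicity. We put
$$M(a,b)=2(b\ln a+2)\frac{(a+b)^{a+b}}{a^ab^b}.$$
Thus $M(k,k)=2(k\ln k+2)4^k$. For $\theta=a/(a+b)$, the number $\binom{a+b}a\theta^a(1-\theta)^b$ is the largest of the $a+b+1$ probabilities of a binomial distribution. Hence
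$$M(a,b)\leqslant2(b\ln a+2)(a+b+1)\binom{a+b}{a}.\tag{8}$$

THEOREM 8. *Let $\mathbf A$ and $\mathbf B$ be nonempty collections of subsets of a finite set. Suppose that $\operatorname{card}A\leqslant a$, $\operatorname{card}B\leqslant b$ and $A\cap B\neq\varnothing$ for all $A\in\mathbf A$, $B\in\mathbf B$. Then there are collections $\mathbf T_1,\ldots,\mathbf T_n$ of sets with at most $a$ elements such that*

(i) *for every $A\in\mathbf A$ and every $j$, some member of $\mathbf T_j$ is included in $A$;*

(ii) *every $B\in\mathbf B$ is a transversal of some $\mathbf T_j$;*

(iii) $\sum_j\operatorname{card}\mathbf T_j\leqslant M(a,b)$.

*Proof.* We identify sets with their characteristic functions. Let $\mu$ include each element independently with probability $\theta=a/(a+b)$. Put $g(Z)=1$ if $Z$ includes a member of $\mathbf A$, and $g(Z)=-\infty$ otherwise. If $A\subseteq Z$ and $A\in\mathbf A$, then $D(Z)\subseteq A$. So (4) holds with $\alpha=\theta^a$.

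Let $\mathbf E$ consist of the events $\{W:W\cap B'=\varnothing\}$, where $B'$ runs over the minimal transversals of $\mathbf A$ with at most $b$ elements. Each has measure at least $(1-\theta)^b$, and by Lemma 6 there are at most $a^b$ of them. Let $N=\{W_1,\ldots,W_n\}$ be given by Lemma 3, and put
$$\mathbf T_j=\{Z-W_j:\ Z\text{ is a record of }W_j\}.$$
Then (iii) holds.

By Lemma 2, a record $Z$ of $W_j$ differs from $W_j$ only within $D(Z)$, which is a subset of $Z$ with at most $a$ elements. Therefore $Z\supseteq W_j$, the set $Z-W_j$ has at most $a$ elements, and $K(Z,W_j)$ consists of all supersets of $Z-W_j$. Since $g(A)=1$ for $A\in\mathbf A$, Lemma 1 with $x=A$ gives (i).

Every $B\in\mathbf B$ includes a minimal transversal $B'$ of $\mathbf A$, and $B'$ is disjoint from some $W_j$. Each record $Z$ of this $W_j$ includes a member of $\mathbf A$. Hence $B'$ meets $Z$, and so it meets $Z-W_j$. This proves (ii). Q.E.D.

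By (i) and (ii), the formula
$$\bigwedge_{j=1}^n\ \bigvee_{T\in\mathbf T_j}\ \bigwedge_{i\in T}x_i\tag{9}$$
is true whenever $x$ equals 1 on some $A\in\mathbf A$, and false whenever $x$ equals 0 on some $B\in\mathbf B$. We call its innermost conjunctions its terms.

Let us say that $f\colon X\to\{0,1\}$ is *$(a,b)$-continuous* if $f^{-1}(1)$ is a union of $a$-cylinders and $f^{-1}(0)$ is a union of $b$-cylinders. When $X=\{0,1\}^m$, the *sensitivity* of $f$ at $x$ is the number of points which differ from $x$ in one coordinate and have the other value.

COROLLARY 9. (i) *Every $(a,b)$-continuous function coincides on its domain with a formula of the form* (9), *with literals in place of variables, which has at most $M(a,b)$ terms of at most $a$ literals each.*

(ii) *Let $f\colon\{0,1\}^m\to\{0,1\}$ be increasing, with sensitivity at most $a$ on $f^{-1}(1)$ and at most $b$ on $f^{-1}(0)$. Then $f$ has such a formula without negations. This applies in particular to increasing $(a,b)$-continuous functions on $\{0,1\}^m$.*

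*Proof.* We may assume that $f$ is not constant. For (i), let $\mathbf A$ consist of the sets $P(C)$ for the $a$-cylinders $C\subseteq f^{-1}(1)$, and let $\mathbf B$ consist of the sets $Q(C)$ for the $b$-cylinders $C\subseteq f^{-1}(0)$. By (7), Theorem 8 applies.

For (ii), let $\mathbf A$ consist of the sets of ones of the minimal points of $f^{-1}(1)$, and let $\mathbf B$ consist of the sets of zeros of the maximal points of $f^{-1}(0)$. The size of each such set is the sensitivity at the corresponding point. By monotonicity every $A$ meets every $B$, so Theorem 8 applies again. Finally, a function constant on a $k$-cylinder has sensitivity at most $k$ there. Q.E.D.

Applying the corollary to $1-f$, or in case (ii) to the dual function, we get formulas of type $\bigvee\bigwedge\bigvee$ as well. Without monotonicity, we can still replace cylinders by sensitivity on one side.

PROPOSITION 10. *Let $f\colon\{0,1\}^m\to\{0,1\}$ have sensitivity at most $s$ on $f^{-1}(1)$, and let $f^{-1}(0)$ be a union of $k$-cylinders. Then $f$ has a formula of the form* (9) *with at most $2(k\ln2m+2)2^{k+s}$ terms of at most $s$ literals each.*

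*Proof.* Assume that $f$ is not constant. Let $g=1$ on $f^{-1}(1)$ and $g=-\infty$ elsewhere. Then $\operatorname{card}D(z)\leqslant s$, so (4) holds for the uniform measure with $\alpha=2^{-s}$. Apply Lemma 3 to the $k$-cylinders included in $f^{-1}(0)$, of which there are at most $(2m)^k$. By (3) we get $\Phi_N=g$, and by Lemma 2 only $s$-cylinders occur in $\Phi_N$. Reading $-\infty$ as 0 gives the formula. Q.E.D.

Table I compares Theorem 7 with the lower bounds of Section 5. The entries are rounded.

**Table I**

| $k$ | Cylinders which a covering may need, $k^k$ | Terms which suffice, by Theorem 7 | Variables which may be needed, $\binom{2k-2}{k-1}$ |
|---|---|---|---|
| 5 | $3.1\cdot10^{3}$ | $2.8\cdot10^{4}$ | $70$ |
| 10 | $1.0\cdot10^{10}$ | $6.7\cdot10^{7}$ | $4.9\cdot10^{4}$ |
| 20 | $1.0\cdot10^{26}$ | $1.7\cdot10^{14}$ | $3.5\cdot10^{10}$ |
| 30 | $2.1\cdot10^{44}$ | $2.9\cdot10^{20}$ | $3.0\cdot10^{16}$ |

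*Remark 2.* The bound of [7] on the number of variables, which is tied to Bollobás's inequality [4], was brought to the correct order $\binom{2k}k$ by Tuza [16]; see also [17]. Corollary 9 shows that, up to a polynomial in $k$, the same quantity bounds the length of an entire formula.

The familiar exact representations are longer. They are the disjunctive normal form with $k^k$ terms which comes from Lemma 6, and the decision tree of depth $k^2$ (see [6]). Lovett, Wu and Zhang [12] proved that any union of $k$-cylinders can be approximated, with error $p$ in the uniform measure, by a union of $(2+k^{-1}\log(1/p))^{O(k)}$ of them. Their theorem needs no assumption on the complement. Proposition 15 shows that for exact representation a third level cannot be avoided.

*Remark 3.* Gopalan, Nisan, Servedio, Talwar and Wigderson [9] constructed formulas of size $m^{O(s)}$, and hence $2^{O(s^2)}$, for Boolean functions of maximum sensitivity $s$. For increasing functions, Corollary 9 gives the optimal size $4^{s+o(s)}$ together with depth three.

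The maximum cannot be replaced by the average here. Rossman, Servedio and Tan [15] found increasing functions of average sensitivity $O(\log m)$ which cannot even be approximated by circuits of bounded depth and polynomial size.

*Remark 4.* Suppose that a $k$-continuous $f$ on $\{0,1\}^m$ is known on a set $S$ meeting all $2k$-cylinders. Then $f$ is constant on a $k$-cylinder $C$ iff it is constant on $C\cap S$, by the argument of [7, Proposition 21]. So a single search through the $k$-cylinders yields $\mathbf C$, from which the formula can be built. Every later evaluation is done by a net of three layers. We do not know how to avoid that single search. It includes the problem of learning a function of $k$ unknown variables from random examples [13].

*Remark 5.* Theorem 7 for $X\neq\{0,1\}^m$ cannot be obtained by first extending $f$ to the whole cube. The construction of [3] gives regular $k$-continuous Boolean functions whose extensions are $l$-continuous only for $l\geqslant k^{2-o(1)}$.

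## 4. FINDING A COMMON ELEMENT

Let $\mathbf A$ and $\mathbf B$ be nonempty collections of subsets of a finite set, such that every $A\in\mathbf A$ meets every $B\in\mathbf B$. Two players know both collections. The first is given $A\in\mathbf A$, the second is given $B\in\mathbf B$, and they must agree on an element of $A\cap B$. This is the game of Karchmer and Wigderson [11], and we use their passage from formulas to protocols.

THEOREM 11. (i) *If the members of $\mathbf A$ and $\mathbf B$ have at most $a$ and $b$ elements respectively, then there is a deterministic protocol with three messages and at most $\log_2(aM(a,b))+3$ bits. For $a=b=k$ this is $2k+O(\log k)$.*

(ii) *With no restriction on the sizes, there is a deterministic protocol which, on sets with $\operatorname{card}A=a$ and $\operatorname{card}B=b$, uses at most*
$$\log_2\binom{a+b}a+O(\log(a+b))$$
*bits. The implied constant is absolute.*

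*Proof.* (i) Take the collections of Theorem 8, and put $t_j=\operatorname{card}\mathbf T_j\geqslant1$ and $t=\sum_jt_j$. By Kraft's inequality there is a prefix code for the indices $j$ with word lengths $\lceil\log_2(t/t_j)\rceil$.

The second player sends an index $j$ such that $B$ is a transversal of $\mathbf T_j$. The first player names a set $T\in\mathbf T_j$ with $T\subseteq A$, using $\lceil\log_2t_j\rceil$ bits. The second player then names an element of $T\cap B$ by its position in $T$, using $\lceil\log_2a\rceil$ bits. The total is at most $\log_2(at)+3$.

(ii) The players first exchange $a$ and $b$. They then apply (i) to the members of $\mathbf A$ and $\mathbf B$ of these sizes. The bound follows from (8). Q.E.D.

COROLLARY 12. *Suppose that a finite matrix is covered by constant submatrices, possibly overlapping, so that each row meets at most $a$ of them and each column meets at most $b$. Then the matrix can be partitioned into at most $aM(a,b)$ constant submatrices. Its deterministic communication complexity is at most $\log_2\binom{a+b}a+O(\log(a+b))$. If its entries lie in a field, its rank is at most $aM(a,b)$.*

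*Proof.* Assign to each row and each column the set of covering submatrices which it meets. The set of a row intersects the set of a column, and a common element determines the entry. Apply the protocol of Theorem 11(i). The pairs of a row and a column which produce given messages form a constant submatrix. There are at most $at\leqslant aM(a,b)$ sequences of messages. Q.E.D.

*Remark 6.* Håstad and Wigderson [10] showed that players with common random bits can decide with $O(k)$ bits whether two arbitrary $k$-element sets intersect. In their protocol too, a player names a member of a random list of sets. For that problem deterministic protocols need about $\log\binom mk$ bits, so the hypothesis that all pairs intersect is essential in Theorem 11.

Corollary 12 may be compared with the theorem of Aho, Ullman and Yannakakis [1], which bounds communication by the square of the logarithm of the total number of submatrices. For $a=b=k$, that theorem together with the bound of [7] on the number of elements gives $O(k^2)$.

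## 5. LOWER BOUNDS

We put
$$r(a,b)=\binom{a+b-2}{a-1}=\frac{ab}{(a+b)(a+b-1)}\binom{a+b}a .$$
By (8), the ratio $M(a,b)/r(a,b)$ is bounded by a polynomial in $a+b$. The next construction is that of [7, Proposition 17 and Theorem 24], with unequal sizes.

PROPOSITION 13. *Let $r=r(a,b)$.*

(i) *Some increasing $(a,b)$-continuous function on a whole cube depends on at least $r$ variables.*

(ii) *For some collections as in Theorem* 11(i), *every deterministic protocol needs at least $\log_2r$ bits.*

(iii) *The identity matrix of order $r$ satisfies the hypothesis of Corollary* 12.

*Proof.* Take a set $U$ with $a+b-2$ elements, and a further element $e_S$ for each of the $r$ subsets $S\subseteq U$ with $a-1$ elements.

(i) Given $x$, let $S=\{i\in U:x_i=1\}$. Put $f(x)=1$ if $\operatorname{card}S\geqslant a$, put $f(x)=0$ if $\operatorname{card}(U-S)\geqslant b$, and put $f(x)=x_{e_S}$ in the remaining case $\operatorname{card}S=a-1$. The value 1 is always forced by $a$ ones and the value 0 by $b$ zeros. Clearly $f$ depends on every $x_{e_S}$.

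(ii) Take the sets $A_S=S\cup\{e_S\}$ and $B_S=(U-S)\cup\{e_S\}$. Every $A_S$ meets every $B_{S'}$, and $A_S\cap B_S=\{e_S\}$. If the pairs $(A_S,B_S)$ and $(A_{S'},B_{S'})$ produced the same messages, then so would $(A_S,B_{S'})$, and the players would answer $e_S$ and $e_{S'}$. Hence $S=S'$, and there are at least $r$ sequences of messages.

(iii) Index the rows and columns by the sets $S$. Use the diagonal entries and, for each $i\in U$, the zero submatrix $\{S:i\in S\}\times\{S':i\notin S'\}$. Q.E.D.

The same example shows that the exponent 2 in Corollary 5(ii) cannot be lowered. Recall that for $\alpha=2^{-k}$ and the uniform measure, each term there involves at most $k$ variables.

PROPOSITION 14. *Let $f$ be the function of Proposition* 13(i) *with $a=b=k\geqslant2$. If $|h-f|<\frac12$ outside a set of uniform measure at most $1/(8\sqrt k)$, then $h$ depends on at least $4^{k-2}/\sqrt k$ variables.*

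*Proof.* The cylinders $\{x:\{i\in U:x_i=1\}=S\}$ are disjoint and have measure $4^{1-k}$. If $h$ does not depend on $x_{e_S}$, then the inequality $|h-f|<\frac12$ fails on at least half of the corresponding cylinder. So this happens for at most $4^{k-2}/\sqrt k$ sets $S$. The number of all the sets $S$ is $\binom{2k-2}{k-1}\geqslant2\cdot4^{k-2}/\sqrt k$. Q.E.D.

A standard example shows that two levels do not suffice.

PROPOSITION 15. *There is a $k$-continuous Boolean function on a whole cube for which every covering by cylinders of constancy has at least $k^k$ members. For $k\geqslant2$ there is also one whose disjunctive and conjunctive normal forms both need at least $(k-1)^{k-1}$ terms.*

*Proof.* The function $u_k=\bigwedge_{i\leqslant k}\bigvee_{j\leqslant k}x_{ij}$ is $k$-continuous. It equals 1 at the $k^k$ points having exactly one 1 in each row. A cylinder containing two of these points contains their coordinatewise minimum, at which $u_k=0$. This proves the first assertion. For the second, add a new variable to $u_{k-1}$ modulo 2. Q.E.D.

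We can now answer the question of [7, Remark 10], up to a polynomial factor in size and a logarithmic term in depth. Consider circuits made of two-input gates $\wedge$ and $\vee$, with literals and constants as inputs. Let $\sigma(k)$ be the least number of gates which suffices for every regular $k$-continuous Boolean function, in any number of variables. Let $\delta(k)$ be the least depth which suffices.

THEOREM 16. *We have*
$$\binom{2k-2}{k-1}-1\leqslant\sigma(k)\leqslant2k(k\ln k+2)4^k\qquad\text{and}\qquad\delta(k)=2k+O(\log k).$$
*The same estimates hold for formulas in place of circuits, for functions defined on a whole cube, and for increasing functions on a whole cube computed without negations.*

*Proof.* A circuit with $t$ gates depends on at most $t+1$ variables, and a circuit of depth $d$ on at most $2^d$. So all the lower bounds follow from Proposition 13(i).

The formulas of Corollary 9 contain at most $kM(k,k)$ occurrences of literals, which gives the upper bound on size. For the depth, arrange the outer conjunction of (9) along the prefix code in the proof of Theorem 11, and use balanced trees for the other two levels. The resulting depth is at most $\log_2(kM(k,k))+3$. Q.E.D.

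*Problem.* Determine the order of $\sigma(k)/4^k$. It lies between $k^{-1/2}$ and $k^2\log k$.

*Problem.* Does every Boolean function on $\{0,1\}^m$ of maximum sensitivity $s$ have a formula of size $2^{O(s)}$ with a bounded number of levels of unbounded conjunctions and disjunctions? Corollary 9(ii) and Proposition 10 give this for increasing functions, and for functions one of whose level sets is a union of $O(s)$-cylinders. In the latter case one first discards the irrelevant variables, leaving $2^{O(s)}$ (see [9]).
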